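# Studentization without local stationarity: Brownian approximation at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial sums of a non-stationary time series need not have a limit law. We show that data-dependent multipliers can supply one. For weakly dependent, non-degenerate vector time series whose distribution may change arbitrarily at every time step, we construct predictable matrix multipliers that turn the partial sums into an approximate *standard* Brownian motion. With $q>2$ moments and physical dependence of order $h^{-\beta}$, $\beta>1$, the coupling error is $O(n^{\rho+\varepsilon})$, where $\rho=\max\{1/q,\,1/(2\beta+1),\,1/(4\beta-2)\}$. For $\beta\ge 3/2$ this exponent is minimax optimal among all studentizations that do not dampen the signal. For bounded martingale differences, a one-line recursion gives the error $O(d^{3/2}n^\varepsilon)$ in dimension $d$. The results yield sequential tests whose validity requires no smoothness in time.

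## 1 Introduction

If $X_t\in\mathbb R^d$ are centered and iid with non-singular covariance $\Sigma$, then $n^{-1/2}\sum_{t\le un}\Sigma^{-1/2}X_t$ tends to a standard Brownian motion, and $\Sigma$ may be replaced by an estimate. Sequential tests rest on this fact, because their boundaries must be fixed before the data arrive. With $q$ moments, the unnormalized sums can be coupled with Brownian motion within $o(n^{1/q})$ (Komlós et al., 1976; Einmahl, 1989). Berkes et al. (2014) obtained this rate for stationary time series, and Li and Wu (2026) found the sharp dependence condition.

For non-stationary series, Gaussian approximations are due to Karmakar and Wu (2020), Mies and Steland (2023) and Bonnerjee et al. (2024). Their covariance is an unknown function of time, so critical values are usually simulated once the sample is complete (Zhou, 2013). Self-normalization removes this function from particular retrospective statistics (Heinrichs, 2025; Heinrichs and Mies, 2026).

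Mies (2024) proposed to remove it from the process itself, by passing to $\sum_t \hat g_tX_t$ with matrices $\hat g_t$ computed from the past. In his theory $\hat g_t$ estimates a regular deterministic target, and the law of $X_t$ has controlled variation in time. He obtains a standard Brownian limit for independent data with a Lipschitz covariance function $\Sigma(\cdot)$, by estimating $\Sigma(t/n)^{-1/2}$. Without smoothness this target cannot be estimated, and the moving-window method has the wrong limit (Section 5).

We show that no target needs to be estimated. It suffices to steer the covariance of the *output* $\hat g_tX_t$ by feedback. There are three results.

- (i) An explicit studentization gives a standard Brownian approximation for all $q>2$ and $\beta>1$, with no regularity in time. The error has the iid exponent $1/q$ whenever $q\le\min(2\beta+1,4\beta-2)$.
- (ii) For $\beta\ge3/2$, no sequential studentization has a better exponent. The term $1/(2\beta+1)$ reflects a conflict over the lag of the multiplier. A long lag misses changes of variance, and a short lag makes the multiplier correlated with the observation.
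- (iii) For martingale differences, the dimension may grow and the conditional covariances may be random.

The basic recursion is known in adaptive whitening; see Duong et al. (2023), and Cardoso and Laheld (1996) for an earlier relative. Telescoping a feedback rule to get validity under arbitrary drift is the idea of Gibbs and Candès (2021), and we also use the regret argument of Zinkevich (2003). The optimal exponent needs two more ingredients: a cascade of corrections with increasing lags, and a martingale coupling that is not limited to the error $n^{1/4}$ of Skorokhod embedding.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The identity matrix is $I$, and $\preceq$ is the semidefinite order. Intervals are sets of consecutive integers, and $\ell=\log n$. By $B$ we denote a standard $d$-variate Brownian motion, possibly on an enlarged probability space.

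## 2 Sequential studentization of time series

Let $\epsilon_i$, $i\in\mathbb Z$, be iid, and let $\boldsymbol\epsilon_t=(\epsilon_t,\epsilon_{t-1},\dots)$. Consider centered vectors $X_t=G_{t,n}(\boldsymbol\epsilon_t)$, $t=1,\dots,n$, of fixed dimension $d$. The physical dependence measure $\delta_n(h)$ of Wu (2005) is the maximum over $t$ of the $L_q$ norm of the change in $X_t$ when $\epsilon_{t-h}$ is replaced by an independent copy. For $q>2$, $\beta>1$ and $\Theta\ge1$, let $\mathcal P_n$ be the class of all such series with

$$\delta_n(h)\le\Theta(h+1)^{-\beta},\qquad h\ge0,\tag{A.D}$$

$$\operatorname{Cov}\Big(\sum_{t\in T}X_t\Big)\succeq\Theta^{-1}|T|\,I\quad\text{for all intervals with }|T|\ge\Theta.\tag{A.E}$$

No closeness of $G_{t,n}$ to $G_{t+1,n}$ is required. Put $\bar\Sigma=n^{-1}\operatorname{Cov}(\sum_{t\le n}X_t)$.

Multipliers must be restricted for the problem to be meaningful. Random signs, for instance, remove all serial correlation, but they also remove any mean that one wants to detect.

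**Definition 1.** A *studentizer* is an array of $d\times d$ matrices $g_t$, each a function of $X_1,\dots,X_{t-1}$ and possibly of independent randomization, with the following properties.

- (S.1) $\|g_t\|_{\rm op}\le\ell^{C}$ for some constant $C$, and $x^Tg_tx>0$ for $x\neq0$.
- (S.2) The average gain $\bar g=\frac1{2n}\sum_t\mathbb E(g_t+g_t^T)$ satisfies $\operatorname{tr}(\bar g^{-1})\le\operatorname{tr}(\bar\Sigma^{1/2})+o(1)$, uniformly over $\mathcal P_n$.

The infeasible constant weight $\bar\Sigma^{-1/2}$ gives equality in (S.2). For $d=1$ the condition reads $\bar g\ge\bar\Sigma^{-1/2}-o(1)$, so a small constant mean is amplified at least as much as by the ordinary standardized sum.

We now construct a studentizer. Set

$$b=\min\Big\{\frac q2-1,\ \beta-\frac12,\ 2\beta-2\Big\},\qquad \rho=\frac1{2+2b}=\max\Big\{\frac1q,\frac1{2\beta+1},\frac1{4\beta-2}\Big\}.$$

Let $k$ be the largest power of two not exceeding $n^{2\rho}$, and cut time into *blocks* of length $k$. There are $N=\lfloor n/k\rfloor\asymp k^b$ complete blocks. All multipliers below are constant on blocks.

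Let $K=\lceil n^\tau\rceil$, with $\tau>0$ so small that $K^4\le N$ for large $n$. Let $w_j=K^{2j+2}$, and let $J$ be the largest $j$ with $w_j\le N$. Note that $J$ is bounded. For $0\le j\le J$, the *window* $W_{j,a}$ consists of the blocks $(a-1)w_j+1,\dots,aw_j$.

Cut this window into *cells* of length $L_j$, the largest power of two not exceeding $\min(k,w_j^{1/b})$. Thus $L_j\asymp w_j^{1/b}$. For a cell $r$, put $u_r=\pi(L_j^{-1/2}\sum_{t\in r}X_t)$, where $\pi$ is the projection onto the centered ball of radius $\ell^3$. If a multiplier $g$ takes the value $g_{[r]}$ on cell $r$, we estimate the long-run covariance of its output by

$$\hat V_{j,a}(g)=\frac{L_j}{kw_j}\sum_{r,r'\subset W_{j,a},\ |r-r'|\le1}g_{[r]}u_ru_{r'}^Tg_{[r']}^T .$$

*Level $0$ is a feedback rule.* Let $\hat\Sigma_a$ be $\hat V_{0,a}(I)$ with its eigenvalues clipped to $[\ell^{-2},\ell^2]$. With $\eta=\ell^{-9}$, define

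$$A_1=A_2=I,\qquad A_{a+2}=A_a+\eta\big(A_a^{-1}\hat\Sigma_aA_a^{-1}-I\big),\tag{1}$$

and let $g^{(0)}=H_{0,a}=A_a^{-1}$ on $W_{0,a}$.

*Levels $j=1,\dots,J$ are small corrections.* Let $\pi'$ be the projection onto the centered Frobenius ball of radius $K^{-1/2}$. Define

$$H_{j,1}=H_{j,2}=I,\qquad H_{j,a+2}=I-\tfrac12\pi'\big(\hat V_{j,a}(g^{(j-1)})-I\big),\tag{2}$$

and let $g^{(j)}=H_{j,a}\,g^{(j-1)}$ on $W_{j,a}$. Finally, $\hat g=g^{(J)}$.

Higher levels use less biased but noisier estimates, and they use them after a longer lag.

**Theorem 2.** *Let $\varepsilon>0$ and $\tau\le\varepsilon/4$. Then $\hat g$ is a studentizer, and for large $n$ every series in $\mathcal P_n$ can be coupled with $B$ so that*

$$\mathbb E\max_{m\le n}\Big\|\sum_{t=1}^m\hat g_tX_t-B_m\Big\|\le C\,n^{\rho+\varepsilon},\qquad C=C(d,q,\beta,\Theta,\tau).\tag{3}$$

*The bound persists if $\hat g$ is computed from $X_t+\mu_t$, with deterministic $\|\mu_t\|\le\Theta n^{-1/2}$.*

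**Remark 1.** Since $\rho<1/2$, for small $\tau$ the process $n^{-1/2}\sum_{t\le un}\hat g_tX_t$ converges weakly to $B$ along *every* sequence of series in $\mathcal P_n$. The normalized error has exponent $1/2-\rho-\varepsilon$, which approaches $1/2$ for large $q,\beta$ and small $\varepsilon$. The exponent $\xi(q,\beta)$ in Mies (2024), whose bounds also cover growing dimension, stays below $1/6$.

When the local long-run covariance $\Sigma_{t,n}=\sum_h\operatorname{Cov}(G_{t,n}(\boldsymbol\epsilon_0),G_{t,n}(\boldsymbol\epsilon_h))$ can be estimated, the same multiplier recovers the classical weights.

**Proposition 3.** *If, in addition, $\sum_{t=2}^n\|G_{t,n}(\boldsymbol\epsilon_0)-G_{t-1,n}(\boldsymbol\epsilon_0)\|_{L_2}=O(1)$, then $n^{-1}\sum_t\mathbb E\|\hat g_t^{-1}-\Sigma_{t,n}^{1/2}\|=O(n^{-c})$ for some $c>0$.*

## 3 Optimality of the rate

Define the risk of a studentizer by

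$$R_n(g)=\sup_{\mathcal P_n}\ \inf_{\text{couplings}}\ \mathbb E\max_{m\le n}\Big\|\sum_{t=1}^mg_tX_t-B_m\Big\|.$$

**Theorem 4.** *Let $\Theta\ge\Theta_0(d,q,\beta)$. For every studentizer $g$ there is a $C$ such that, for large $n$, $R_n(g)\ge n^{1/q}\ell^{-C}$. If $\beta\ge3/2$, then also $R_n(g)\ge n^{1/(2\beta+1)}\ell^{-C}$. Consequently, for all $d\ge1$, $q>2$ and $\beta\ge3/2$,*

$$\inf_g\ \limsup_{n\to\infty}\frac{\log R_n(g)}{\log n}=\max\Big\{\frac1q,\ \frac1{2\beta+1}\Big\}.$$

The second exponent arises as follows. To keep the error below $\sqrt k$, a multiplier must react to a change of variance within $k$ steps. It then also reacts to chance fluctuations of the last $k$ squared observations. Under (A.D), these fluctuations may predict the next observation slightly, which creates a bias of order $nk^{-\beta}$. The two errors balance at $\sqrt k=n^{1/(2\beta+1)}$.

**Remark 2.** For stationary series with known long-run covariance, the rate $n^{1/q}$ holds as soon as $\beta>3/2-1/q$ (Li and Wu, 2026). In our problem, with $\beta\ge3/2$, the exponent $1/q$ is attainable if and only if $\beta\ge(q-1)/2$. For $\beta<3/2$ our two bounds match when $q\le4\beta-2$. We do not know the optimal exponent when $\beta<3/2$ and $q>4\beta-2$.

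## 4 Martingales and growing dimension

Feedback keeps the predictable covariation $\langle M\rangle$ of the output close to $tI$, but on an interval of length $h$ a random deviation of order $\sqrt h$ remains. An embedding in the manner of Strassen (1967) converts this into an error $n^{1/4}$. For vectors, such an embedding need not exist (Monrad and Philipp, 1991). The next result shows that these deviations cost almost nothing.

**Theorem 5.** *Let $M_0=0,M_1,\dots,M_N$ be a martingale in $\mathbb R^d$, and let $\Lambda\ge d$. Suppose that almost surely, for all $s<t$,*

$$\|M_t-M_{t-1}\|^2\le\Lambda,\qquad\|\langle M\rangle_t-\langle M\rangle_s-(t-s)I\|\le\Lambda\sqrt{t-s}.\tag{4}$$

*Then for each $\varepsilon>0$ there is a coupling with $\mathbb E\max_{t\le N}\|M_t-B_t\|\le C_\varepsilon\Lambda^{3/2}N^\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$.*

The proof combines a Lindeberg replacement with a dyadic construction in the spirit of Komlós et al. (1976). A related replacement, with random conditional covariances, is used for the terminal value in arXiv:2612.18228.

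For martingale differences, no blocks or cascade are needed. Let $\kappa\ge1$, and let $\phi(x)$ be the reciprocal of $x$ clipped to $[1/(2\kappa),2\kappa]$. Apply $\phi$ to symmetric matrices through their eigenvalues.

**Theorem 6.** *Let $X_t$ be martingale differences with $\kappa^{-2}I\preceq\mathbb E(X_tX_t^T|\mathcal F_{t-1})\preceq\kappa^2I$ and $\|X_t\|^2\le D$, where $d\le D\le n$. Define*

$$A_0=I,\qquad \xi_t=\phi(A_{t-1})X_t,\qquad A_t=A_{t-1}+D^{-1}(\xi_t\xi_t^T-I).$$

*Then for each $\varepsilon>0$ there is a coupling with $\mathbb E\max_{m\le n}\|\sum_{t\le m}\xi_t-B_m\|\le C_{\kappa,\varepsilon}D^{3/2}n^\varepsilon$.*

For $D\asymp d$, the normalized error is $(d^3/n)^{1/2}n^\varepsilon$. Theorem 2.2 of Mies and Steland (2023) gives at best $(d^3/n)^{1/4}$, for independent vectors and a Gaussian process with the true covariances, which there may be singular. We do not claim that our power of $d$ is optimal.

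## 5 Example: sequential testing with a rough variance

Let $X_t$ be independent centered Gaussian scalars, whose variance alternates between $1$ and $r>1$ on stretches of length $k_n=\lfloor n^{2/3}\rfloor$. Studentize by the mean of the previous $k_n$ squares, as Mies (2024) does for smooth variances.

This mean is uniformly close to its expectation, which moves linearly between $1$ and $r$ on each stretch. Its reciprocal therefore averages to $\log(r)/(r-1)$ on each stretch. By the martingale functional central limit theorem, the limit is a Brownian motion with variance

$$\frac{(r+1)\log r}{2(r-1)}>1 .$$

The asymptotic size of the resulting test tends to one as $r\to\infty$.

Now suppose that $X_t+\mu_t$ is observed, and reject $H_0:\mu_t\equiv0$ at the first $m\le n$ with $\|\sum_{t\le m}\hat g_t(X_t+\mu_t)\|>c_\alpha\sqrt n$. Here $c_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{u\le1}\|B_u\|$. By Theorem 2 with small $\tau$, the size tends to $\alpha$ uniformly over $\mathcal P_n$. Under $\mu_t=\mu/\sqrt n$ with $\|\mu\|\le\Theta$, the normalized process is approximated by $B_u+n^{-1}\sum_{t\le un}\hat g_t\mu$. The tuning uses lower bounds for $q$ and $\beta$, and we have not optimized it for finite samples.

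## Proofs

### Proof of Theorem 2

Throughout, $n$ is large. We write $x\lesssim y$ for $x\le C\ell^Cy$, and $\tilde O(y)$ for a matrix of norm $\lesssim y$. We use Theorem 5, whose proof is independent of this one.

**Preliminary bounds.** Let $X_t^{(m)}=\mathbb E(X_t|\epsilon_t,\dots,\epsilon_{t-m+1})$, with $X^{(0)}=0$ and $X^{(\infty)}=X$. These series satisfy (A.D) too. The vectors $X_t^{(h+1)}-X_t^{(h)}$ are reverse martingale differences in $t$, with $L_q$ norm at most $\delta_n(h)$. Burkholder's inequality gives

$$\Big\|\sum_{t\in T}(X_t^{(m')}-X_t^{(m)})\Big\|_{L_q}\le C|T|^{1/2}(m+1)^{1-\beta},\qquad m\le m'\le\infty.\tag{5}$$

By Proposition 1 of Mies (2024), (A.D) implies

$$\|\operatorname{Cov}(X_s,X_t)\|\le C(|s-t|+1)^{-\beta}.\tag{6}$$

It also implies that, for an interval $T$ and a power of two $h$ with $|T|\le h\le n$,

$$\mathbb E\Big(\Big\|\sum_{t\in T}X_t\Big\|-\ell^3\sqrt h\Big)_+^2\lesssim|T|\,h^{-b}.\tag{7}$$

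To prove (7), we use the layer decomposition familiar from Nagaev inequalities. Split $X$ into the layers $X^{(m)}-X^{(\lfloor m/2\rfloor)}$, $m=1,2,4,\dots,h$, and the remainder $X-X^{(h)}$. By (5), the sum of the remainder has second moment at most $C|T|h^{2-2\beta}\le C|T|h^{-b}$.

For layer $m$, cut $T$ into pieces of length $m$, the last possibly shorter. The sums over the odd pieces are independent, and so are those over the even pieces. Split each sum into its centered truncation at $\sqrt h$ and a centered excess. By (5), the total excess has second moment at most

$$C|T|\,m^{q/2-1-q(\beta-1)}h^{1-q/2}\le C|T|\max\{h^{1-q/2},h^{-q(\beta-1)}\}\le C|T|h^{-b}.$$

By Bernstein's inequality, the truncated total exceeds $x\sqrt h$ with probability at most $Ce^{-x/C}$. There are $O(\ell)$ layers, so (7) follows.

An initial segment of a block is a union of $O(\ell)$ dyadic intervals. Summing (7), with $h=k$, over all dyadic intervals of length at most $k$ gives $\lesssim nk^{-b}\asymp k$. Hence the largest fluctuation of the partial sums within a block has expectation $\lesssim\sqrt k$. The same holds for $B$. It thus suffices to prove (3) at the ends of the complete blocks.

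**The feedback recursion.** Let $F_S(A)=\operatorname{tr}(A^{-1}S)+\operatorname{tr}A$. Then (1) is the gradient step $A\mapsto A-\eta\nabla F_S(A)$ with $S=\hat\Sigma_a$. In the semidefinite order, its result lies between $f_-(A)$ and $f_+(A)$, where $f_\pm(x)=x+\eta(\ell^{\pm2}x^{-2}-1)$. These functions increase on $[\ell^{-1},\ell]$ and fix $\ell^{\pm1}$, respectively. So $A_a$ stays in the convex set $\{\ell^{-1}I\preceq A\preceq\ell I\}$. Since

$$\hat g=(I+O(K^{-1/2}))A_a^{-1}\quad\text{on }W_{0,a},\tag{8}$$

property (S.1) follows.

On this convex set, the second derivative of $F_S$ in a symmetric direction $E$ is $2\operatorname{tr}(EA^{-1}EA^{-1}SA^{-1})$. It lies between $2\ell^{-5}\|E\|^2$ and $2\ell^5\|E\|^2$. Two runs of (1) therefore satisfy

$$\|A_{a+2}-A'_{a+2}\|\le(1-2\ell^{-14})\|A_a-A_a'\|+\|\hat\Sigma_a-\hat\Sigma_a'\|.\tag{9}$$

**Stability of the multiplier.** Let $\mathcal G_i=\sigma(\boldsymbol\epsilon_{ik})$ and $\mathbb E_i=\mathbb E(\cdot|\mathcal G_i)$. Write $g_i$ for the value of $\hat g$ on block $i$. It is a product of $J+1$ factors, and the factor of level $j$ is $\mathcal G_{i-w_j-1}$-measurable.

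Let $\tilde g$, $\tilde g^{(j)}$ and $\tilde V_{j,a}$ be the objects obtained by running the construction on $X^{(k)}$. By (5), this changes each $u_r$ by at most $Ck^{1-\beta}\le CN^{-1/2}$ in $L_2$. The shift $\mu_t$ contributes at most $\Theta(k/n)^{1/2}\le\Theta N^{-1/2}$ more.

A change in $\hat V_{j,a}(g)$ is $\lesssim$ the average change of the $u_r$ plus the average change of $g$. All the projections are 1-Lipschitz. So (9) and induction over the levels give

$$\|g_i-\tilde g_i\|_{L_2}\lesssim N^{-1/2}.\tag{10}$$

Next let $g$ be deterministic with norm $\lesssim1$. Resampling $\epsilon_s$ changes $\hat V_{j,a}(g)$ in $L_2$ by $\lesssim L_j^{1/2}(kw_j)^{-1}\sum_t\delta_n(t-s)$, where $t\ge s$ runs over the window. By the Efron–Stein inequality, $\hat V_{j,a}(g)$ is within $\lesssim(L_j/(kw_j))^{1/2}$ of its mean in $L_2$. The same induction now shows that each $H_{j,a}$ is close to a deterministic matrix, and hence

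$$\|H_{j,a}-\mathbb EH_{j,a}\|_{L_2}\lesssim s_j:=k^{-1/2}\max\{1,w_j^{(1/b-1)/2}\}.\tag{11}$$

**Reduction to bounded, 1-dependent blocks.** Let $Z_i$ and $Z_i^\circ$ be the sums of $X_t/\sqrt k$ and $X_t^{(k)}/\sqrt k$ over block $i$, and put $\tilde Z_i=\pi(Z_i^\circ)-\mathbb E\pi(Z_i^\circ)$. Then $\tilde Z_i$ is centered, has norm $\lesssim1$, and depends only on the innovations of blocks $i-1$ and $i$. By (5) and (7),

$$\|Z_i-Z_i^\circ\|_{L_2}+\|Z_i^\circ-\tilde Z_i\|_{L_2}\lesssim N^{-1/2}.\tag{12}$$

We claim that

$$\mathbb E\max_{m\le N}\Big\|\sum_{i\le m}(g_iZ_i-\tilde g_i\tilde Z_i)\Big\|\lesssim1.\tag{13}$$

Decompose the summand as

$$(g_i-\tilde g_i)\tilde Z_i+g_i(Z_i-\tilde Z_i-\mathbb E_{i-2}Z_i)+g_i\mathbb E_{i-2}Z_i.$$

The first two terms are martingale differences along odd and along even $i$, with $L_2$ norms $\lesssim N^{-1/2}$. By Doob's inequality they contribute $\lesssim1$.

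For the third, write $\mathbb E_{i-2}Z_i=\sum_{h\ge2}D_{i,h}$ with $D_{i,h}=\mathbb E_{i-h}Z_i-\mathbb E_{i-h-1}Z_i$. Each of the $k$ innovations of block $i-h$ contributes an orthogonal term of $L_2$ norm at most $Ck^{1/2}(kh)^{-\beta}$. Thus $\|D_{i,h}\|_{L_2}\le Ck^{1-\beta}h^{-\beta}$.

Form $g_{i,h}$ from $g_i$ by replacing each factor with $w_j<h$ by its mean. It is $\mathcal G_{i-h-1}$-measurable, so the $g_{i,h}D_{i,h}$ are martingale differences in $i$. For the remainders $(g_i-g_{i,h})D_{i,h}$, use (11) and the Cauchy–Schwarz inequality. The third term then contributes

$$\lesssim\sum_{h\ge2}k^{1-\beta}h^{-\beta}\Big(\sqrt N+N\sum_{j:\,w_j<h}s_j\Big)\lesssim1+\sum_{j\le J}k^{b+1-\beta}s_jw_j^{1-\beta}.$$

If $b\ge1$, each summand on the right is at most $k^{b+1/2-\beta}\le1$. If $b<1$, it is $k^{b+1/2-\beta}$ times a fixed power of $w_j$, so it suffices to check $w_j=1$ and $w_j\asymp k^b$. The first value is at most $1$. The second is of order $k^{1-\beta+b(3/2-\beta)}$, which is at most $1$ because $b\le2(\beta-1)$ and $3/2-\beta<1/2$. This proves (13).

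**Accuracy of the estimates.** For an interval $T$ of blocks, let

$$V_T(g)=\sum_{i,i'\in T,\ |i-i'|\le1}g_i\,\mathbb E(\tilde Z_i\tilde Z_{i'}^T)\,g_{i'}^T.$$

For deterministic $g$ this is the covariance of $\sum_{i\in T}g_i\tilde Z_i$. It is additive over two adjacent intervals, up to $\tilde O(1)$.

Put $\tilde g^{(-1)}=I$. We claim that, with probability $1-O(n^{-3})$, all complete windows satisfy

$$\tilde V_{j,a}(\tilde g^{(j-1)})=w_j^{-1}V_{W_{j,a}}(\tilde g^{(j-1)})+\tilde O(w_j^{-1/2}).\tag{14}$$

First take a deterministic $g$ of norm $\lesssim1$ and consider $\mathbb E\tilde V_{j,a}(g)$. Removing $\pi$ changes it by $\lesssim L_j^{-b/2}$, by (7). Adding the pairs of non-adjacent cells changes it by $\lesssim L_j^{1-\beta}\le L_j^{-b/2}$, by (6). The result is $w_j^{-1}\operatorname{Cov}(\sum_i g_iZ_i^\circ)$. Replacing $Z_i^\circ$ by $\tilde Z_i$ costs $\lesssim N^{-1/2}$, by (12) and 1-dependence. All three errors are $\lesssim w_j^{-1/2}$.

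For the random multiplier, group the pairs of cells by the block $i$ of the later cell. Each group contributes $\tilde O(1/w_j)$. Its multipliers are $\mathcal G_{i-3}$-measurable, and its cell sums are independent of $\mathcal G_{i-3}$. Its conditional mean given $\mathcal G_{i-3}$ is therefore the mean for deterministic $g$, evaluated at $g=\tilde g^{(j-1)}$. Azuma's inequality along the residue classes modulo 3 proves (14).

Let $\Sigma^{(a)}$ be the covariance of $(kw_0)^{-1/2}\sum X_t$, summed over $W_{0,a}$. By (A.E), (5) and (12),

$$\Theta^{-1}I\preceq\Sigma^{(a)}\preceq CI,\qquad w_0^{-1}V_{W_{0,a}}(I)=\Sigma^{(a)}+\tilde O(N^{-1/2}).\tag{15}$$

So on the event (14), no eigenvalue is clipped at level $0$ of the construction for $X^{(k)}$.

**Calibration at all scales.** Work on this event, with $A_a$ and $H_{j,a}$ referring to $X^{(k)}$. Put $\Delta_j(T)=V_T(\tilde g^{(j)})-|T|I$. We show by induction that, for all intervals $T\subset\{1,\dots,N\}$,

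$$\|\Delta_j(T)\|\lesssim K\sqrt{|T|}+|T|\,w_j^{-1/2}.\tag{16}$$

At each level, split $T$ into complete windows and at most two pieces of windows. The additivity errors total $\lesssim1+|T|/w_j$.

For $j=0$, equations (1) and (14) give

$$w_0^{-1}\Delta_0(W_{0,a})=\eta^{-1}(A_{a+2}-A_a)+\tilde O(w_0^{-1/2}).$$

The first term telescopes over consecutive windows. Together with the two pieces, it contributes $\lesssim\min(w_0,|T|)\le K\sqrt{|T|}$. This is (16).

Let $j\ge1$ and $w=w_j=K^2w_{j-1}\ge K^4$. By the induction hypothesis, $\|\Delta_{j-1}(T')\|\lesssim K\sqrt{|T'|}$ whenever $|T'|\le w$. Put $E_a=\Delta_{j-1}(W_{j,a})/w$ and $E_{-1}=E_0=0$. Then $\|E_a\|\lesssim K/\sqrt w\le1/K$. By (14), the projection in (2) is inactive, and

$$H_{j,a}=I-\tfrac12E_{a-2}+\tilde O(w^{-1/2}).$$

For $T'\subset W_{j,a}$ we have $V_{T'}(\tilde g^{(j)})=H_{j,a}V_{T'}(\tilde g^{(j-1)})H_{j,a}$. Hence a piece $T'$ contributes $\lesssim K\sqrt{|T'|}$. Since $K^2/w\le w^{-1/2}$, a complete window satisfies

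$$w^{-1}\Delta_j(W_{j,a})=E_a-E_{a-2}+\tilde O(w^{-1/2}).$$

The differences telescope. If $T$ contains a complete window, they leave $\lesssim K\sqrt w\le K\sqrt{|T|}$. This proves (16).

Since $N<K^2w_J$, we conclude that

$$\|V_T(\tilde g)-|T|I\|\lesssim K\sqrt{|T|}\quad\text{for all }T.\tag{17}$$

**Gaussian approximation.** Let $U_i=\mathbb E_{i-1}\tilde Z_i$ and $U_{N+1}=0$. Define a $(\mathcal G_i)$-martingale by

$$M_i-M_{i-1}=\tilde g_i(\tilde Z_i-U_i)+\tilde g_{i+1}U_{i+1}.$$

Its increments have norm $\lesssim1$. Its increment over an interval $T$ differs from $\sum_{i\in T}\tilde g_i\tilde Z_i$ by two terms of norm $\lesssim1$.

In the $i$-th increment, the multipliers are $\mathcal G_{i-2}$-measurable and the vectors are independent of $\mathcal G_{i-2}$. So the sum over $i\in T$ of the conditional covariances given $\mathcal G_{i-2}$ can be computed as if $\tilde g$ were deterministic. By the Cauchy–Schwarz inequality, it equals $V_T(\tilde g)+\tilde O(\sqrt{|T|})$. The increment of $\langle M\rangle$ over $T$ differs from this sum by a martingale with increments $\lesssim1$. By Azuma's inequality and (17), condition (4) holds with some $\Lambda\lesssim K$, with probability $1-O(n^{-3})$.

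The first $t$ at which (4) fails is predictable. From that $t$ on, replace the increments by independent vectors of random signs. The new martingale satisfies (4) surely, and it agrees with $M$ with probability $1-O(n^{-3})$. Theorem 5 couples it with $B$, with error $\lesssim K^{3/2}n^\tau$. After adding (13) and rescaling by $\sqrt k$, the total error is $\lesssim n^{\rho+5\tau/2}$. This proves (3).

**Property (S.2).** Return to the construction for $X$, and put $F_a=F_{\hat\Sigma_a}$. For any symmetric $A$,

$$2\eta\langle\nabla F_a(A_a),A_a-A\rangle=\|A_a-A\|^2-\|A_{a+2}-A\|^2+\eta^2\|\nabla F_a(A_a)\|^2 .$$

Average over the complete windows, of which there are at least $K^2$. Since $\|\nabla F_a(A_a)\|\le C\ell^4$, the average of $\langle\nabla F_a(A_a),A_a-A\rangle$ is $O(1/\ell)$ for bounded $A$.

The choice $A=0$ gives $\operatorname{avg}F_a(A_a)=2\operatorname{avg}\operatorname{tr}A_a+O(1/\ell)$. The choice $A=\bar\Sigma^{1/2}$ and convexity give $\operatorname{avg}F_a(A_a)\le\operatorname{avg}F_a(\bar\Sigma^{1/2})+O(1/\ell)$.

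By (14), (15) and the comparison leading to (10),

$$\|\hat\Sigma_a-\Sigma^{(a)}\|_{L_2}\lesssim1/K.\tag{18}$$

By (6), $\operatorname{avg}\Sigma^{(a)}=\bar\Sigma+o(1)$. Hence $\bar A=\operatorname{avg}\mathbb EA_a$ satisfies $\operatorname{tr}\bar A\le\operatorname{tr}\bar\Sigma^{1/2}+o(1)$. Finally, (8) and operator convexity of the inverse give $\bar g\succeq(1-o(1))\bar A^{-1}$, which proves (S.2). ∎

### Proof of Proposition 3

Let $o_a$ be the $L_2$ variation of $t\mapsto G_{t,n}(\boldsymbol\epsilon_0)$ over the level-$0$ windows $a,a+1,a+2$. Its average is $O(K^{-2})$. Compare autocovariances up to lag $K$, and use (6) for larger lags. For $t$ in window $a$, this gives

$$\|\Sigma^{(a)}-\Sigma_{t,n}\|+\|\Sigma^{(a+2)}-\Sigma_{t,n}\|\le C(Ko_a+K^{1-\beta}+K^{-1}).$$

The average of the right side is $O(n^{-c})$. Since the matrix square root is Hölder continuous, the same is true of the differences of square roots, with a smaller $c$.

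The matrix $(\Sigma^{(a)})^{1/2}$ is the fixed point of the step (1) with input $\Sigma^{(a)}$. Averaging (9) and using (18) therefore gives $\operatorname{avg}\mathbb E\|A_a-(\Sigma^{(a)})^{1/2}\|=O(n^{-c})$. The last three windows are negligible, and (8) finishes the proof. ∎

### Proof of Theorem 4

Let $\kappa=\ell^C\ge1$ bound $\|g_t\|_{\rm op}$. Write $R=R_n(g)$, and let $z_t$ be iid $\mathcal N(0,I)$. Let $\mathbf e_1$ be the first unit vector and $\gamma_t=\mathbf e_1^Tg_t\mathbf e_1$. If $\bar\Sigma=\bar\sigma^2I$ with $1\le\bar\sigma\le2$, then (S.2) implies

$$d^{-1}\operatorname{tr}\bar g\ge d/\operatorname{tr}(\bar g^{-1})\ge1/\bar\sigma-o(1).\tag{19}$$

**The moment bound.** For the data $z_t$, (19) shows that some diagonal entry of $\bar g$, say the first, is at least $1-o(1)$. Hence $\sum_tP(\gamma_t\ge1/2)\ge n/(3\kappa)$.

Now add to $z_t$ independent jumps $\pm n^{1/q}\mathbf e_1$, each sign with probability $1/(2n)$. This series belongs to $\mathcal P_n$, and it equals $z_t$ before the first jump. So with probability at least $c/\kappa$, the first jump meets a multiplier with $\gamma_t\ge1/2$. Comparing the largest single increment with that of $B$ gives $2R\ge cn^{1/q}/\kappa-C\kappa\sqrt\ell$.

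**An accurate studentizer must react.** Let $\beta\ge3/2$, $k=\lceil n^{2/(2\beta+1)}\rceil$ and $N=\lfloor n/k\rfloor$. We may assume $R\le\sqrt k/(\kappa^2\ell)$, as otherwise there is nothing to prove.

For $\sigma\in[1,2]^N$, let $X_t=\sigma_jz_t$ on the $j$-th block $T_j$ of length $k$, and $X_t=z_t$ after time $Nk$. Put $u_j(\sigma)=k^{-1}\sum_{t\in T_j}\mathbb E_\sigma\gamma_t$.

The martingale sum $S_j=\sum_{t\in T_j}\mathbf e_1^Tg_tX_t$ has $L_4$ norm at most $C\kappa\sqrt k$. It can be coupled with an $\mathcal N(0,k)$ variable within $3R$ in $L_1$. The inequality $\|\cdot\|_{L_2}\le\|\cdot\|_{L_1}^{1/3}\|\cdot\|_{L_4}^{2/3}$ then gives, uniformly,

$$k\sigma_j^2u_j(\sigma)^2\le\mathbb E_\sigma S_j^2=k(1+o(1)).$$

Thus $u_j\le1/2+o(1)$ whenever $\sigma_j=2$.

Now draw $\sigma$ uniformly from $[1,2]^N$. By (19) and Jensen's inequality, after relabeling the coordinates, the mean of $N^{-1}\sum_ju_j$ is at least $\sqrt{3/7}-o(1)$. Note that $\sqrt{3/7}-1/2>1/7$. Integrating in each $\sigma_j$ shows that the mean of $\sum_j|\partial u_j/\partial\sigma_j|$ is at least $N/7$. Fix a $\sigma$ at which this sum is at least $N/7$.

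For $t\in T_j$, let $h_t=\sum_{s\in T_j,\,s<t}(\|z_s\|^2-d)$, and put $m_j=\sum_{t\in T_j}\mathbb E_\sigma(\gamma_th_t)$. Differentiating the Gaussian density gives $\partial u_j/\partial\sigma_j=m_j/(k\sigma_j)$. Therefore

$$\sum_j|m_j|\ge Nk/7.\tag{20}$$

**The reaction creates a bias.** Let $\theta=k^{-\beta}/(\kappa\ell)$. To *perturb* block $j$ means to set

$$X_t=\sigma_j\big(z_t+\theta\operatorname{sgn}(m_j)h_t\mathbf e_1\big),\qquad t\in T_j.$$

Whichever blocks are perturbed, the series is centered and belongs to $\mathcal P_n$. Indeed, $\delta_n(0)\le C$, $\delta_n(h)\le C\theta$ for $1\le h<k$, and $\delta_n(h)=0$ for $h\ge k$. Condition (A.E) holds because the $h_t$ are uncorrelated with the $z_s$.

The blocks are independent. Let $p_j$ and $q_j$ be the unperturbed and perturbed densities of block $j$. The past of $X$ determines the past of $z$, so the chain rule for the Kullback–Leibler divergence gives

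$$\int(\sqrt{q_j}-\sqrt{p_j})^2\le{\rm KL}(q_j\,\|\,p_j)\le\frac{\theta^2}2\sum_{t\in T_j}\mathbb Eh_t^2\le d\theta^2k^2.\tag{21}$$

Let $S=\sum_{t\le n}\mathbf e_1^Tg_tX_t$. Let $\mathbb E_{(j)}$ be the expectation when only block $j$ is perturbed. Then

$$\mathbb E_{(j)}S=\sigma_j\theta\operatorname{sgn}(m_j)\sum_{t\in T_j}\mathbb E_{(j)}(\gamma_th_t).$$

Define $h_t^*$ like $h_t$, with $X_s/\sigma_j$ in place of $z_s$. Under the perturbation, $\|h_t^*-h_t\|_{L_2}\le C\theta k$. The statistic $\gamma_th_t^*$ has $L_2$ norm at most $C\kappa\sqrt k$ under both laws. By (21) and the Cauchy–Schwarz inequality,

$$|\mathbb E_{(j)}(\gamma_th_t)-\mathbb E_\sigma(\gamma_th_t)|\le C\kappa\theta k^{3/2}=o(1),$$

because $\beta\ge3/2$. With (20), we get $\sum_j\mathbb E_{(j)}S\ge\theta Nk/8$.

**The biases cannot cancel.** Perturb each block independently with probability $x$, and let $\psi(x)$ be the resulting mean of $S$. This is a polynomial with $\psi(0)=0$ and $\psi'(0)=\sum_j\mathbb E_{(j)}S$. On $[0,1]$ we have $|\psi|\le R$, since the law is a mixture of members of $\mathcal P_n$.

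Under $x=1/2$, the variables $r_j=(q_j-p_j)/(q_j+p_j)$ are independent and centered. By (21) and $n\le k^{\beta+1/2}\le k^{2\beta-1}$, they satisfy $\sum_j\mathbb Er_j^2\le dN\theta^2k^2\le1$. Hence

$$\psi(x)=\mathbb E_{1/2}\Big[S\prod_j\big(1+(2x-1)r_j\big)\Big]=\sum_mc_m(2x-1)^m,\qquad|c_m|\le\frac{\|S\|_{L_2}}{\sqrt{m!}}\le\frac{C\kappa n}{\sqrt{m!}}.$$

The terms with $m>\lceil\ell\rceil$ contribute $o(1)$ to $\psi$ and $\psi'$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$ for polynomials of degree $m$. It yields

$$\theta Nk/8\le\psi'(0)\le2\lceil\ell\rceil^2(R+1)+1.$$

Since $\theta Nk\asymp n^{1/(2\beta+1)}/(\kappa\ell)$, the second lower bound follows. Theorem 2 gives the matching upper bound. ∎

### Proof of Theorem 5

Fix $p\ge4$. Constants depend only on $p$, and $\gamma$ now denotes the standard Gaussian law in any dimension.

**Two Gaussian estimates.** For a probability density $f$ with respect to $\gamma$, Theorem 2 of Ledoux (2017) bounds the Wasserstein distance by $\mathcal W_p(f\gamma,\gamma)\le p\|\nabla\mathcal L^{-1}(f-1)\|_{L_p(\gamma)}$. Here $\mathcal L$ is the Ornstein–Uhlenbeck generator. Its semigroup satisfies $\|\nabla P_tu\|^2\le(e^{2t}-1)^{-1}P_t(u^2)$ by Mehler's formula. Integrating over $t$ gives

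$$\mathcal W_p(f\gamma,\gamma)\le C\|f-1\|_{L_p(\gamma)}.\tag{22}$$

Next let $a$ be a random vector and $V$ a random symmetric matrix, with $\|a\|,\|V\|\le c_p$ for a small constant $c_p$. Assume $\mathbb Ea=0$ and $\mathbb E(V+aa^T)=0$. Then the $\gamma$-density $f$ of the mixture of the laws $\mathcal N(a,I+V)$ satisfies

$$\|f-1\|_{L_{2p}(\gamma)}\le C\,\mathbb E(\|a\|^3+\|V\|^{3/2}),\qquad\|1/f\|_{L_{2p}(\gamma)}\le C.\tag{23}$$

To see this, fix $(a,V)$ and put $r=\max(\|a\|,\|V\|^{1/2})$. The Hermite coefficients of the density $f_{a,V}$ have generating function $\exp(a^Tx+x^TVx/2)$. Its chaos of order $m$ therefore has $L_2$ norm at most

$$r^m\sum_{i+2j=m}\frac{\sqrt{m!}}{i!\,j!\,2^j}\le(2r)^m.$$

By hypercontractivity, its $L_{2p}$ norm is at most $(Cr)^m$. The orders one and two vanish on averaging, which gives the first bound.

For the second, Jensen's inequality reduces the claim to fixed $(a,V)$. Diagonalize $V$. Then $\log\int f_{a,V}^{-2p}d\gamma$ is a sum of one-dimensional terms. Each is smooth and non-negative near the origin and vanishes there, so it is $O(a_i^2+V_{ii}^2)$. This proves (23).

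**A Gaussian forecast of the future.** Let $h_0\in[C_0\Lambda^2,2C_0\Lambda^2)$ be a power of two, with $C_0$ large. If $N\le h_0$, Doob's inequality proves the theorem for any coupling. Otherwise, append vectors of random signs so that $N$ is a power of two.

Let $v_s(e)=\operatorname{Cov}(M_e|\mathcal F_s)$ for $e\ge s$. By (4),

$$\|v_s(e')-v_s(e)-(e'-e)I\|\le\Lambda\sqrt{e'-e},\qquad s\le e\le e'.\tag{24}$$

We may take the filtration to be generated by the states $(M_s,\langle M\rangle_{s+1},v_s(\cdot))$, so that conditional laws exist. Let $\nu_s$ be the law of the Gaussian process $(Y(e))_{e\ge s}$ with independent increments, mean $M_s$ and $\operatorname{Cov}Y(e)=v_s(e)$. It has the same first two moments as $(M_e)_{e\ge s}$ given $\mathcal F_s$.

The *nodes* are the multiples of $h_0$ in $(0,N]$. Let $\lambda(e)$ be the largest power of two dividing $e$, and put $e^\pm=e\pm\lambda(e)$. Call $e$ *alive* at time $s$ if $e^-\le s\le e-h_0$. If $e<N$ is alive, then the next larger living node is $e^+$, and $e^+-s\ge2(e-s)$.

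We build the martingale step by step, together with forecasts $Y_s(e)$ at the living nodes. The invariant is that $Y_s$ has conditional law $\nu_s$, restricted to these nodes, given $\mathcal F_s$.

**Birth of a node.** Start with $Y_0(N)=v_0(N)^{1/2}\zeta_N$, where $\zeta_N\sim\gamma$. Nodes born at time $s$ are smaller than all older living nodes. Insert them in decreasing order. For such a node $e$, put $v=v_s(e)$ and $v_+=v_s(e^+)$. Draw $\zeta_e\sim\gamma$ independently of everything constructed so far, and set

$$Y_s(e)=M_s+vv_+^{-1}(Y_s(e^+)-M_s)+(v-vv_+^{-1}v)^{1/2}\zeta_e.$$

By the Markov property, this preserves the invariant. The $\zeta_e$ are iid.

By (24), both $v/\lambda(e)$ and $v_+/(2\lambda(e))$ are within $\Lambda/\sqrt{\lambda(e)}$ of $I$ in Frobenius norm. Hence, for $s=e^-$,

$$\big\|Y_s(e)-\tfrac12(M_s+Y_s(e^+))-\sqrt{\lambda(e)/2}\,\zeta_e\big\|_{L_p}\le C\Lambda.\tag{25}$$

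Similarly, $\|Y_0(N)-\sqrt N\zeta_N\|_{L_p}\le C\Lambda$.

**One step of the martingale.** Condition on $\mathcal F_s$. Let $e_1<\dots<e_m$ be the nodes alive at both $s$ and $s+1$. Put $h_l=e_l-s$, $v_l=v_s(e_l)$ and $c_l=v_l-v_lv_{l+1}^{-1}v_l$, with the convention $v_{m+1}^{-1}=0$. Introduce coordinates $y_1,\dots,y_m$ by

$$Y(e_l)-M_s=v_l\sum_{r\ge l}v_r^{-1}c_r^{1/2}y_r.\tag{26}$$

Under $\nu_s$ these are the standardized backward regression residuals, so they are iid with law $\gamma$.

The vector $(y_l,\dots,y_m)$ is an orthogonal image of the standardized increments $Y(e_l)-M_s$, $Y(e_{l+1})-Y(e_l),\dots$ Under $\nu_{s+1}$ its law is therefore $\mathcal N(a,I+V)$, with

$$\|a\|\le C\sqrt{\Lambda/h_l},\qquad\|V\|\le C\sum_{r\ge l}\frac{x_s(e_r)}{h_r},\qquad x_s(e):=\|v_{s+1}(e)-v_s(e)\|\le3\Lambda\sqrt{e-s}.$$

Since $h_{r+1}\ge2h_r$, both norms are below $c_p$ when $C_0$ is large. The mixture $\bar\nu=\mathbb E(\nu_{s+1}|\mathcal F_s)$ has the same first two moments as $\nu_s$ at these nodes. So (23) applies to the density $f_l$ of $(y_l,\dots,y_m)$ under $\bar\nu$. Using Hölder's inequality and $x^{3/2}\le\Lambda^{3/2}+\Lambda^{-1/2}x^2$, we obtain

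$$\|f_l-1\|_{L_{2p}(\gamma)}\le\frac{C\omega_s(e_l)}{\sqrt{h_l}},\qquad\omega_s(e):=\sum_{e'\in\{e,e^+,e^{++},\dots,N\}}\frac{\Lambda^{3/2}+\Lambda^{-1/2}\mathbb E(x_s(e')^2|\mathcal F_s)}{e'-s}.$$

Couple the coordinates $y$ under $\nu_s$ and $y'$ under $\bar\nu$ in the order $l=m,\dots,1$. At stage $l$, couple $\gamma$ optimally with the conditional law of $y_l'$ given $y'_{l+1},\dots,y'_m$. This law has density $f_l/f_{l+1}$, where $f_{m+1}=1$. Since $f_{l+1}$ is a conditional expectation of $f_l$, (22) and (23) give

$$\mathbb E(\|y_l-y_l'\|^p|\mathcal F_s)\le C\int|f_l-f_{l+1}|^pf_{l+1}^{1-p}\,d\gamma\le C\|f_l-1\|_{L_{2p}(\gamma)}^p.$$

Given $Y_s$, draw $Y_{s+1}$ from this coupling. Then draw the next state of the martingale from its conditional law given $Y_{s+1}$ in the mixture $\bar\nu$. This preserves both the law of the martingale and the invariant. By (26),

$$\mathbb E\big(\|Y_{s+1}(e_l)-Y_s(e_l)\|^p\,\big|\,\mathcal F_s\big)^{1/p}\le Ch_l\sum_{r\ge l}\frac{\omega_s(e_r)}{h_r}\le C\omega_s(e_l).\tag{27}$$

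**Total movement of a forecast.** Fix $e'$, and consider a range of times $s$ on which $h<e'-s\le2h$, starting at $s_0$. The matrices

$$Q_s=\mathbb E(\langle M\rangle_{e'}-\langle M\rangle_{s_0}|\mathcal F_s)-(e'-s_0)I$$

form a martingale bounded by $\Lambda\sqrt{2h}$, and $x_s(e')\le\|Q_{s+1}-Q_s\|+\Lambda$. By the Burkholder–Davis–Gundy inequalities in Hilbert space, the sum of $\mathbb E(x_s(e')^2|\mathcal F_s)$ over this range has $L_p$ norm at most $C\Lambda^2h$.

There are $O(\log N)$ such ranges and $O(\log N)$ nodes $e'$ in $\omega_s(e)$. Summing over the life of $e$ gives

$$\Big\|\sum_s\omega_s(e)\Big\|_{L_p}\le C\Lambda^{3/2}\log^2N.$$

By (27), $\max_s\|Y_{s+1}(e)-Y_s(e)\|/\omega_s(e)$ has $L_p$ norm at most $CN^{1/p}$. At the last time $s=e-h_0$, both $Y_s(e)$ and $M_e$ are within $C\sqrt{\Lambda h_0}\le C\Lambda^{3/2}$ of $M_s$ in $L_p$. Therefore, whenever $e$ is alive at $s$,

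$$\|Y_s(e)-M_e\|_{L_{p/2}}\le\Gamma:=C\Lambda^{3/2}N^{1/p}\log^2N.\tag{28}$$

**Conclusion.** Use Lévy's construction

$$B_0=0,\qquad B_N=\sqrt N\zeta_N,\qquad B_e=\tfrac12(B_{e^-}+B_{e^+})+\sqrt{\lambda(e)/2}\,\zeta_e,$$

and fill in independent Brownian bridges between the nodes. By (25) and (28), the error $M_e-B_e$ differs from the average of the errors at $e^-$ and $e^+$ by at most $C\Gamma$ in $L_{p/2}$. The error at $N$ is also at most $C\Gamma$.

There are $O(\log N)$ generations, so the error at every node is at most $C\Gamma\log N$ in $L_{p/2}$. Any other time adds at most $C\sqrt{\Lambda h_0}$. Taking the maximum over $N$ times gives

$$\mathbb E\max_{t\le N}\|M_t-B_t\|\le C\Lambda^{3/2}N^{3/p}\log^3N.$$

It remains to choose $p>3/\varepsilon$. ∎

### Proof of Theorem 6

Constants depend on $\kappa$. Let $U_t=\xi_t\xi_t^T-I$ and $\bar U_t=\mathbb E(U_t|\mathcal F_{t-1})$. Then $\|U_t\|\le CD$, $\|\bar U_t\|_{\rm op}\le C$ and $\mathbb E(U_t^2|\mathcal F_{t-1})\preceq CD\,I$. For a small constant $\theta>0$,

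$$\mathbb E(e^{\pm\theta U_t/D}|\mathcal F_{t-1})\preceq I\pm\theta\bar U_t/D+C\theta^2I/D.$$

Let $z$ be a unit eigenvector of $A_{t-1}$ with eigenvalue $x$. Then $z^T\bar U_tz\le-3/4$ if $x\ge2\kappa$, and $z^T\bar U_tz\ge3$ if $x\le1/(2\kappa)$. Apply the Golden–Thompson inequality and evaluate the trace in this eigenbasis. For small $\theta$ this gives

$$\mathbb E\operatorname{tr}e^{\pm\theta A_t}\le\mathbb E\operatorname{tr}e^{\pm\theta A_{t-1}}+Cd.$$

Hence $\max_t\|A_t\|_{\rm op}\le C\ell$ with probability $1-O(n^{-3})$. On this event the recursion telescopes to $\|\sum_{t\in T}U_t\|\le CD\sqrt d\,\ell$ for all intervals $T$.

By Azuma's inequality in Hilbert space (Pinelis, 1994), $\|\sum_{t\in T}(U_t-\bar U_t)\|\le CD\sqrt{|T|\ell}$ for all $T$, again with probability $1-O(n^{-3})$. Combining these bounds with the trivial one,

$$\Big\|\sum_{t\in T}\bar U_t\Big\|\le C\min\Big\{\sqrt d\,|T|,\ D\sqrt d\,\ell+D\sqrt{|T|\ell}\Big\}\le CD\sqrt{|T|\ell}.$$

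So the martingale $\sum_t\xi_t$ satisfies (4) with $\Lambda=CD\sqrt\ell$, with probability $1-O(n^{-3})$. Modify it from the first failure on, as in the proof of Theorem 2, and apply Theorem 5. ∎

## References

- Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42.
- Bonnerjee, S., Karmakar, S. and Wu, W. B. (2024). Gaussian approximation for nonstationary time series with optimal rate and explicit construction. *Ann. Statist.* 52.
- Cardoso, J.-F. and Laheld, B. (1996). Equivariant adaptive source separation. *IEEE Trans. Signal Process.* 44.
- Duong, L., Simoncelli, E., Chklovskii, D. and Lipshutz, D. (2023). Adaptive whitening with fast gain modulation and slow synaptic plasticity. arXiv:2308.13633.
- Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28.
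- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS* 34.
- Heinrichs, F. (2025). Self-normalization for CUSUM-based change detection in locally stationary time series. arXiv:2509.07112.
- Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
- Karmakar, S. and Wu, W. B. (2020). Optimal Gaussian approximation for multiple time series. *Statist. Sinica* 30.
- Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
- Ledoux, M. (2017). On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457.
- Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. arXiv:2612.25775.
- Mies, F. (2024). Strong Gaussian approximations with random multipliers. arXiv:2412.14346.
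- Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29.
- Monrad, D. and Philipp, W. (1991). The problem of embedding vector-valued martingales in a Gaussian process. *Theory Probab. Appl.* 35.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp.* 2.
- *Wasserstein rates in the multivariate martingale central limit theorem* (2026). arXiv:2612.18228.
- Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.
- Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *J. Amer. Statist. Assoc.* 108.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.
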